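# UNIFORM AND LOCAL ERROR BOUNDS FOR LEAST SQUARES AMONG MONOTONE SUPERMODULAR FUNCTIONS OF TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study least squares in the class $M^*$ of functions which are nondecreasing in each variable and have nonnegative mixed second differences. For two variables and equal weights on a grid, we bound the error of the fit at every point and on every rectangle, without any regularity assumption. We also show that these bounds fail for three or more variables.

Brunk, Ewing and Utz [2] came to this class through a bioassay. If an insect receives two poisons, its chance of survival is a bivariate distribution function of the two dilutions, and this function is to be fitted to the observed frequencies $\alpha$. For the larger class $M$ of all monotone functions they expressed the minimizing function $\Theta$ as a max–min of means of $\alpha$. That formula controls $\Theta$ point by point. It shows, for example, that $\|\Theta-\theta\|_\infty\le\|\alpha-\theta\|_\infty$ for every $\theta\in M$. For $M^*$ they obtained existence and uniqueness, but no representation.

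We shall see that no such representation exists. On an $N\times N$ grid, a bounded change in $\alpha$ can move the minimizing function in $M^*$ by about $\sqrt N$ (Theorem 6.2). Nevertheless, for all data $\alpha$ and every $\theta\in M^*$,

$$\|\Theta-\theta\|_\infty\le C\log N\,\|\alpha-\theta\|_\infty ,\tag{1.1}$$

and the order $\log N$ is exact (Theorems 3.1 and 6.1). Our principal result (Theorem 4.1) is the companion inequality

$$\max_R\frac{|\sum_R(\Theta-\theta)|}{\sqrt{|R|}}\le C\log^2N\ \max_R\frac{|\sum_R(\alpha-\theta)|}{\sqrt{|R|}} ,\tag{1.2}$$

in which $R$ runs over all rectangles of the grid. Here $N\ge2$ and $C$ is absolute. With three or more variables, the factor in each inequality must be at least a power of $N$ (Theorem 6.3).

For independent bounded errors the maximum on the right of (1.2) is $O(\sqrt{\log N})$. Thus, whatever $\theta$ may be, the mean of the fit over any rectangle is within a logarithmic multiple of one standard error of the true mean. In § 5 we extend this to $m$ bounded responses at uniformly distributed random points. Up to logarithmic factors, the error at an interior point is then at most

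- $m^{-1/4}$ if $\theta$ is Lipschitz near the point,
- $m^{-1/3}$ if $\theta$ is twice continuously differentiable near it,
- $m^{-1/2}$ if $\theta$ is constant near it.

No smoothness is needed elsewhere, and no density need be bounded below.

The published rates known to us for these classes are global. Fang, Guntuboyina and Sen [4] bound the mean square error on a grid. Hütter, Mao, Rigollet and Robeva [7] do the same for Monge matrices, and Gao and Wellner [5] bound the Hellinger error of the maximum likelihood estimate. Groeneboom [6] describes the obstacles to a local theory and poses the local rate $m^{-1/3}$ of the maximum likelihood estimate as an open problem. We treat least squares only, with no upper restriction on the range, and make no claim about that estimate.

In one variable, (1.2) holds with factor 1. This is due to Yang and Barber [9], from whom we take the idea of using this norm to obtain pointwise bounds. Earlier one-variable inequalities of a similar kind are Marshall's lemma [8] and its analogue for convex functions [3].

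**2. Formulation and preliminary lemmas.** The grid consists of *cells* $(i,j)$, $1\le i\le N_1$, $1\le j\le N_2$, whose corners are the *nodes* $(x,y)$, $0\le x\le N_1$, $0\le y\le N_2$. Put $N=\max(N_1,N_2)$ and $L=6+\log N$. The letters $C$, $c$ denote positive absolute constants.

For a function $g$ on cells and a rectangle $R$ of $|R|$ cells, write $g(R)$ for the sum of $g$ over $R$, and set

$$\|g\|_\square=\max_R |g(R)|/\sqrt{|R|}.$$

At an interior node put

$$\Delta^2g(x,y)=g(x+1,y+1)-g(x+1,y)-g(x,y+1)+g(x,y).$$

Let $c_g(x,y)$, $0\le x<N_1$, $0\le y<N_2$, be the same expression with $g$ taken to be $0$ when an index is $0$. Then $g$ is the combination of the quadrant indicators $1\{i>x,\ j>y\}$ with coefficients $c_g(x,y)$. Moreover $g\in M^*$ if and only if $c_g\ge0$ except possibly at the origin. Given $\alpha$, let $\Theta$ minimize $\sum(g-\alpha)^2$ over $g\in M^*$.

For a function $u$ on nodes define a function on cells by

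$$Du(i,j)=u(i,j)-u(i-1,j)-u(i,j-1)+u(i-1,j-1).$$

We call $(u,e)$ an *admissible pair* if $u\ge0$, $u=0$ on the boundary of the grid, and $\Delta^2e\le0$ at every node where $u>0$. Its *disturbance* is $\xi=e-Du$. Reversing the order of the rows and changing the signs of $e$ and $\xi$ preserves admissibility.

LEMMA 2.1. *Suppose that $u\ge0$, that $u=0$ on the top and right edges, and that $c_e\le0$ wherever $u>0$. Extend $u$ evenly and $e$ oddly across both axes. The result is an admissible pair on a $2N_1\times2N_2$ grid. Its disturbance is the odd extension of $e-Du$.*

*Proof.* The operator $D$ carries even extensions to odd ones. The value of $\Delta^2e$ at $(\pm x,\pm y)$ is $1$, $2$ or $4$ times $c_e(x,y)$. ∎

Odd extension preserves $\|\cdot\|_\infty$ and at most doubles $\|\cdot\|_\square$.

LEMMA 2.2. *If $\theta\in M^*$, then Lemma 2.1 applies to*

$$e=\Theta-\theta,\qquad u(x,y)=\sum_{i>x,\ j>y}(\Theta-\alpha)(i,j),$$

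*and $e-Du=\alpha-\theta$.*

*Proof.* As in [4] and [6], minimize over the coefficients. A function $\Theta\in M^*$ is the minimizer if and only if

$$u\ge0,\qquad u(0,0)=0,\qquad u\,c_\Theta=0.\tag{2.1}$$

Hence $c_e=-c_\theta\le0$ where $u>0$. Also $Du=\Theta-\alpha$. ∎

If only $\Delta^2g\ge0$ is required of admissible functions, then $u$ vanishes on the whole boundary and no extension is needed. Theorems 3.1 and 4.1 therefore hold also for the matrices of [7].

Given an admissible pair, define functions on $[0,N_1]$ by linear interpolation of

$$u_j(x)=u(x,j),\qquad E_j(x)=\sum_{i\le x}e(i,j),\qquad X_j(x)=\sum_{i\le x}\xi(i,j).$$

Then

$$u_j-u_{j-1}=E_j-X_j.\tag{2.2}$$

Fix a point $q$. Let $I$ be a closed interval containing $q$, and let $f$ be continuous and piecewise linear. Denote by $H_If$ the amount by which $f(q)$ exceeds the value at $q$ of the chord of $f$ over $I$. It is linear in $f$, and is $0$ if $q$ is an end of $I$. The *height* of $f$ at $q$ in $I$ is

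$$H_I^*f=\max\{H_Jf:\ q\in J\subset I\}.$$

This is the excess of $f$ at $q$ over its greatest convex minorant on $I$.

The points where $f$ meets this minorant are *contact points*. The nearest ones on the two sides of $q$ bound the *contact interval* $J$, which is $\{q\}$ if the height is $0$. We have $H_Jf=H_I^*f$, and $f$ lies strictly above its chord in the interior of $J$.

LEMMA 2.3. *Let $0<j<N_2$. If $u_j>0$ at the integers interior to $I$, then $H_IE_j\le H_IE_{j+1}$.*

*Proof.* The second difference of $E_{j+1}-E_j$ at $x$ is $\Delta^2e(x,j)$. This function is therefore concave on $I$. ∎

Our proofs follow a contact interval from row to row, allowing it only to shrink. Given $f_0,f_1,\dots$ and an interval $I_0$, put $h_0=H^*_{I_0}f_0$. For $k\ge1$ let $I_k$ be the contact interval of $f_k$ in $I_{k-1}$, and put $h_k=H_{I_k}f_k$. Stop at the first $K\ge1$ with $h_K=0$. We call this a *sweep*. Since the intervals decrease,

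$$H_{I_k}f_t\le h_t\qquad\text{for }0\le t\le k+1.\tag{2.3}$$

**3. Uniform approximation.** In this section $(u,e)$ is admissible and $\varepsilon=\|\xi\|_\infty$.

LEMMA 3.1. *Let $f=(u_{j-1}+u_j)/2$ lie on or above its chord over $I$. If $q\in I$ is at distance $d>0$ from the nearer end of $I$, then*

$$|H_IE_j|\le2\varepsilon d\,\bigl(1+\log(|I|/d)\bigr).$$

*Proof.* By reversal of the rows it suffices to bound $H_IE_j$ above. Renumber the rows so that $j=1$. Sweep from $I_0=I$, with $f_0=f$ and $f_k=u_k$ for $k\ge1$. The sweep stops at the top row or earlier. By hypothesis $h_0=H_{I_0}f_0$, so (2.3) gives

$$H_{I_{k-1}}(f_k-f_{k-1})\le h_k-h_{k-1}\le H_{I_k}(f_k-f_{k-1}),\qquad1\le k\le K.$$

By (2.2), $f_k-f_{k-1}$ is a positive multiple of $E_k-X_k$. Hence

$$H_{I_{k-1}}E_k\le H_{I_k}E_k+|H_{I_k}X_k-H_{I_{k-1}}X_k|.$$

For $1\le k<K$, the function $u_k$ lies strictly above a nonnegative chord inside $I_k$. Lemma 2.3 then gives $H_{I_k}E_k\le H_{I_k}E_{k+1}$. Since $H_{I_K}=0$, we obtain

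$$H_IE_1\le\sum_{k=1}^K|H_{I_k}X_k-H_{I_{k-1}}X_k|.\tag{3.1}$$

Suppose that the left end of $I$ is the nearer. If $|X'|\le\varepsilon$, the derivatives of $H_{[q-a,\,q+b]}X$ with respect to $a$ and $b$ are bounded in absolute value by $2\varepsilon b/(a+b)$ and $2\varepsilon a/(a+b)$. For $a\le d$ these are at most $2\varepsilon$ and $2\varepsilon d/(d+b)$. During the sweep $a$ and $b$ decrease. The sum in (3.1) is therefore at most

$$2\varepsilon d+\int_0^{|I|-d}\frac{2\varepsilon d}{d+b}\,db ,$$

which is the stated bound. ∎

THEOREM 3.1. UNIFORM APPROXIMATION THEOREM. *For two variables, every $\alpha$ and every $\theta\in M^*$,*

$$\|\Theta-\theta\|_\infty\le CL\,\|\alpha-\theta\|_\infty .$$

*Proof.* By Lemmas 2.1 and 2.2 it suffices to show that $|e|\le CL\varepsilon$ for an admissible pair. Fix $j$, let $f$ be as in Lemma 3.1, and let $s(J)$ be the slope of the chord of $E_j$ over $J$. By (2.2), $|s([0,N_1])|\le\varepsilon$.

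Call an interval $J$ *based* if the minimum of $f$ on $J$ is attained at an end. To each based $J$ we assign a based interval $I\supset J$ with three properties:

(i) $f$ lies on or above its chord over $I$;

(ii) $J$ is within distance $|J|$ of an end of $I$;

(iii) $I=[0,N_1]$ or $|I|\ge2|J|$.

If $J$ is within $|J|$ of $0$ or $N_1$, take $I=[0,N_1]$. Otherwise let $J^+$ be the concentric interval of length $3|J|$. The minimum $t$ of $f$ on $J^+$ is attained at a point $p$ not interior to $J$, say on the left. Since $f(N_1)=0\le t$, there is a first point $r$, at or beyond the right end of $J^+$, with $f(r)=t$. Take $I=[p,r]$.

Apply Lemma 3.1 with $q$ equal to each end of $J$, and subtract. This gives

$$|s(J)-s(I)|\le8\varepsilon\bigl(1+\log(|I|/|J|)\bigr).$$

The interval $[i-1,i]$ is based, and its slope is $e(i,j)$. Starting from it, we reach $[0,N_1]$ in at most $1+\log_2N_1$ steps. The logarithms add up to $\log N_1$, and the theorem follows. ∎

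**4. Sums over rectangles.** To profit from cancellation in $\xi$ we divide it into two parts, which will be treated differently. Say that $\xi$ is *of type* $(A,B)$, where $A,B>0$, if $\xi=D(W_1+W_2)$ for functions on nodes satisfying

$$|W_1(x,y+1)-W_1(x,y)|\le A,\qquad|W_2(x+1,y)-W_2(x,y)|\le B.$$

The dyadic construction in the next lemma is of a kind familiar from matching theory [1].

LEMMA 4.1. *If $\sigma>0$ and $\|\xi\|_\square\le\sigma$, then $\xi$ is of type $(C\sigma L\lambda,\ C\sigma L/\lambda)$ for every $\lambda>0$.*

*Proof.* Extend $\xi$ by zero to a square grid whose side is the least power of $2$ not less than $N$. Let $P_a$ average over dyadic intervals of length $a$, and put $P_a=0$ when $a$ exceeds the side. Let $\xi_{ab}$ be the result of applying $P_a-P_{2a}$ in the first variable and $P_b-P_{2b}$ in the second. Then $\xi=\sum\xi_{ab}$ and $|\xi_{ab}|\le4\sigma/\sqrt{ab}$.

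The partial sums of $\xi_{ab}$ are at most $4\sigma\sqrt{a/b}$ in absolute value along rows, and at most $4\sigma\sqrt{b/a}$ along columns. Let $W_1(x,y)$ be the sum over $i\le x$, $j\le y$ of the terms with $a/b\le\lambda^2$. Let $W_2$ be the corresponding sum of the other terms. Each of the required bounds is a sum of $O(L)$ geometric series. ∎

LEMMA 4.2. *Let $(u,e)$ be admissible with disturbance of type $(A,B)$. Let $q$ and the ends of $I$ be integers, and let $d$ be the distance from $q$ to the nearer end. Then*

$$|H_I^*u_j-H_I^*u_{j'}|\le CL\,(A|j-j'|+Bd).$$

*Proof.* Let $g$ be a convex piecewise linear function with corners at the integers and second difference $8B/(1+|x-q|)$ at $x$. Put

$$f_k=u_k+W_2(\cdot,k)+g .$$

The slopes of $f_k-u_k$ differ from one another by at most $CBL$. Hence $|H_J(f_k-u_k)|\le CBLd$ for $q\in J\subset I$, and

$$|H_I^*f_k-H_I^*u_k|\le CBLd.\tag{4.1}$$

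Let $J=[p,r]$ be a nondegenerate contact interval of $f_k$. Let $x$ be an integer interior to $J$, at distance $s$ from the nearer end. The second differences of $g$ inside $J$ are at least $8B/|J|$. Thus $g(x)$ lies below the chord of $g$ by at least

$$4B(x-p)(r-x)/|J|\ge2Bs.$$

On the other hand, $W_2(x,k)$ is within $2Bs$ of the chord of $W_2(\cdot,k)$. Since $f_k$ is strictly above its chord at $x$, so is $u_k$. Therefore

$$u_k>0\ \text{ at the integers interior to }J.\tag{4.2}$$

Number any row but the top one as row $0$, and sweep $f_0,f_1,\dots$ from $I_0=I$. By (4.2) the sweep stops at the top row or earlier. Let $1\le k<K$. By (4.2) and Lemma 2.3, $H_{I_k}E_t$ is nondecreasing for $1\le t\le k+1$. By (2.2), $f_t-f_{t-1}$ differs from $E_t$ by a constant plus a function bounded by $A$. Consequently

$$H_{I_k}(f_{k+1}-f_k)\ge H_{I_k}(f_t-f_{t-1})-4A,\qquad1\le t\le k.$$

Averaging over $t$ and using (2.3), we find

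$$h_{k+1}-h_k\ge\frac{h_k-h_0}{k}-4A.$$

The quotients $v_k=(h_k-h_0)/k$ thus satisfy $v_{k+1}\ge v_k-4A/(k+1)$. Since $v_K\le0$, it follows that

$$H_I^*f_1-H_I^*f_0=v_1\le4A\log N.$$

Reversal of the rows gives the same bound for $H_I^*f_0-H_I^*f_1$. Add these bounds over the rows between $j$ and $j'$ and use (4.1). ∎

The next lemma passes from heights, which are nonlinear, to increments.

LEMMA 4.3. *Let $f$, $\tilde f$ be nonnegative functions on $\{0,\dots,N_1\}$ which vanish at both ends. Suppose that, for all $I$, $q$, $d$ as in Lemma 4.2,*

$$|H_I^*f-H_I^*\tilde f|\le\rho(d),$$

*where $\rho$ is nondecreasing. Let $0<\kappa\le1/4$. Let $\omega$ be increasing and concave on $[0,\infty)$, differentiable except at $0$, with $\omega(0)=0$. Suppose that for each integer $1\le\ell\le N_1$ we have $\omega(\ell)>12\rho(2\ell)$ and*

$$\omega(\ell)+\omega'(\ell)(t-\ell)-\omega(|t|)>\rho(2\ell)\quad\text{if }t\ge-\kappa\ell,\ \ |t-\ell|>\kappa\ell .\tag{4.3}$$

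*Then $V=\tilde f-f$ satisfies $|V(x)-V(x')|\le\omega(|x-x'|)$.*

*Proof.* Let $\Gamma$ be the largest value of $(V(x)-V(x'))/\omega(|x-x'|)$, and suppose that $\Gamma>1$. Choose $x,x'$ attaining it. By reflection we may assume that $\ell=x-x'>0$. Write $\rho$ for $\rho(2\ell)$.

Let $I$ be the interval spanned by the integers $t\in[0,N_1]$ with $t\ge x'-\kappa\ell$. For these $t$ put

$$G(t)=V(x')+\Gamma\bigl[\omega(\ell)+\omega'(\ell)(t-x)\bigr]-V(t).$$

We have $V(t)\le V(x')+\Gamma\omega(|t-x'|)$. Hence $G\ge0$, $G(x)=0$, and by (4.3), $G(t)>\rho$ when $|t-x|>\kappa\ell$.

Take $q=x$, and let $J$ be the contact interval of $f$ in $I$. The value at $x$ of the chord of $G$ over $J$ is

$$H_JV\le H_J^*\tilde f-H_J^*f\le\rho .$$

So the end $x_1$ of $J$ nearer to $x$ satisfies $|x_1-x|\le\kappa\ell$. It has weight at least $1/2$ in that chord value, so $G(x_1)\le2\rho$. Since $\ell\omega'(\ell)\le\omega(\ell)$,

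$$V(x_1)\ge V(x)-\kappa\Gamma\omega(\ell)-2\rho .$$

Now interchange $f$ with $\tilde f$ and left with right. Let $I'$ be spanned by the integers $t\in[0,N_1]$ with $t\le x+\kappa\ell$. We obtain a contact point $x_1'$ of $\tilde f$ in $I'$ such that $|x_1'-x'|\le\kappa\ell$ and

$$V(x_1')\le V(x')+\kappa\Gamma\omega(\ell)+2\rho .$$

Thus $x_1'<x_1$ and

$$V(x_1)-V(x_1')\ge\tfrac12\omega(\ell)-4\rho>2\rho.\tag{4.4}$$

Since $[x_1',N_1]\subset I$, the height of $f$ at $x_1$ in $[x_1',N_1]$ is $0$. That of $\tilde f$ is therefore at most $\rho$. The chord of $\tilde f$ over this interval never exceeds $\tilde f(x_1')$, because $\tilde f(N_1)=0\le\tilde f(x_1')$. Hence

$$\tilde f(x_1)-\tilde f(x_1')\le\rho.$$

The same argument at $x_1'$ in $[0,x_1]\subset I'$ gives $f(x_1')-f(x_1)\le\rho$. The sum of these two inequalities contradicts (4.4). ∎

THEOREM 4.1. RECTANGLE THEOREM. *For two variables, every $\alpha$ and every $\theta\in M^*$,*

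$$\|\Theta-\theta\|_\square\le CL^2\,\|\alpha-\theta\|_\square .$$

*Proof.* By Lemmas 2.1 and 2.2 it suffices to treat an admissible pair. Let $\sigma>\|\xi\|_\square$, and fix two rows $j,j'$ at distance $b\ge1$. For each $d\ge1$ apply Lemmas 4.1 and 4.2 with $\lambda=\sqrt{d/b}$. The heights of $u_j$ and $u_{j'}$ then differ by at most $\rho(d)=C\sigma L^2\sqrt{bd}$.

Take $\kappa=1/16$. The function $(1+t)/2-\sqrt{|t|}$ has a positive lower bound for $t\ge-\kappa$, $|t-1|>\kappa$. By homogeneity, Lemma 4.3 applies with $\omega$ a sufficiently large constant multiple of $\rho$. It gives $|Du(R)|\le C\sigma L^2\sqrt{|R|}$ for every rectangle $R$ between the two rows. Finally $e=Du+\xi$. ∎

The following variant will be needed for random points.

THEOREM 4.2. *If $(u,e)$ is admissible with disturbance of type $(A,B)$, and $R$ has $a$ columns and $b$ rows, then*

$$|e(R)|\le CL^4(Ab+Ba).$$

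*Proof.* Put $\eta=1/L$ and $\kappa=\eta/8$. We claim that for $s=\eta$ and for $s=1-\eta$,

$$1+s(t-1)-|t|^s\ge cL^{-3}\qquad\text{if }t\ge-\kappa,\ \ |t-1|>\kappa .$$

For $t\ge0$ the left side is at least $c\,s(1-s)\kappa^2$. For $-\kappa\le t<0$ it is at least $1-s(1+\kappa)-\kappa^s$. This exceeds $\eta/2$ in both cases, since $L\ge6$ implies $\kappa^{-\eta}\le2$ and $1-\kappa^\eta\ge1.9\,\eta$.

For $1\le\ell\le N$ we have $1\le\ell^\eta\le3$. By Lemma 4.2, we may therefore apply Lemma 4.3 to the two rows of $u$ which bound $R$, with

$$\rho(d)=CL(Ab+Bd),\qquad\omega(t)=C'L^4\bigl(Ab\,t^\eta+B\,t^{1-\eta}\bigr)$$

and $C'$ large. This bounds $Du(R)$ as required. Also $|\xi(R)|\le2Ab+2Ba$. ∎

**5. Random errors.** We treat observations on a grid first, and then observations at random points.

THEOREM 5.1. *Let $\alpha=\theta+\xi$ on a grid in two variables, with $\theta\in M^*$. Suppose that the errors $\xi(i,j)$ are independent and that $E\exp(t\xi(i,j))\le\exp(\sigma^2t^2/2)$ for all real $t$. Then, with probability at least $1-N^{-2}$,*

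$$\|\Theta-\theta\|_\square\le C\sigma L^{5/2}.$$

*Proof.* There are at most $N^4$ rectangles. Chernoff's inequality therefore gives $\|\xi\|_\square\le C\sigma\sqrt L$ with the stated probability. Apply Theorem 4.1. ∎

Now let $(T_i,Y_i)$, $1\le i\le m$, be independent and identically distributed, with $m\ge3$. Suppose that $T_i$ is uniform on the unit square, that $0\le Y_i\le1$, and that $E(Y_i\mid T_i)=\theta(T_i)$. Here $\theta(z)=\nu_0([0,z])$ for an arbitrary measure $\nu_0$ of mass at most $1$ on the square. This covers the bioassay in which the two dilutions are drawn independently from continuous distributions and expressed on their quantile scales.

Let $Q_z$ be the set of points $t\ge z$ of the square. Let $\Theta(z)=\nu([0,z])$ be any minimizer of $\sum(\Theta(T_i)-Y_i)^2$ over finite measures $\nu$. Mass at points $z$ for which $Q_z$ contains no $T_i$ does not affect this sum, and we require that there be none. In the rest of this section $L=\log m$, and $|R|$ is the area of a rectangle $R$ in the square.

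THEOREM 5.2. *Under these assumptions, with probability at least $1-m^{-1}$,*

$$\Bigl|\int_R(\Theta-\theta)\Bigr|\le CL^9\sqrt{|R|/m}$$

*for every rectangle $R$ in the square with sides parallel to the axes.*

*Proof.* Let $\#R$ be the number of $T_i$ in $R$. With the stated probability, no $T_i$ is on the boundary of the square, and for all $R$,

$$\bigl|\#R-m|R|\bigr|+\Bigl|\sum_{T_i\in R}Y_i-m\int_R\theta\Bigr|\le C\bigl(\sqrt{m|R|L}+L\bigr).\tag{5.1}$$

This follows from Bernstein's inequality for rectangles whose corners have coordinates in $m^{-1}\mathbb Z$, and from inner and outer approximation for the others. We work on this event. Put

$$U(z)=\sum_{T_i\in Q_z}(\Theta(T_i)-Y_i).$$

By minimality, $U\ge0$ everywhere and $U=0$ almost everywhere with respect to $\nu$.

We first bound the mass of $\nu$. Divide the square into $O(L^2)$ parts, in each of which each of $1-z^1$, $1-z^2$ is confined either to an interval $(2^{-k-1},2^{-k}]$ or to an interval within $[0,1/m]$. Let $\nu'$ be the restriction of $\nu$ to one part, and $\Theta'$ its distribution function. Let $Q$ be the smallest quadrant containing every $Q_z$ with $z$ in that part.

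From $\int U\,d\nu'=0$ we get

$$\sum\Theta'(T_i)^2\le\sum\Theta'(T_i)\Theta(T_i)=\sum\Theta'(T_i)Y_i\le\sum\Theta'(T_i).$$

The Schwarz inequality then gives

$$\int\#Q_z\,d\nu'(z)=\sum\Theta'(T_i)\le\#Q.$$

Let $C_0$ be a large constant. If $m|Q|\le C_0L$, then $\#Q\le CL$, while $\#Q_z\ge1$ for $\nu$-almost all $z$. Otherwise $|Q_z|\ge|Q|/4$, and (5.1) gives $\#Q\le16\,\#Q_z$. In both cases $\nu'$ has mass at most $CL$. Hence $\nu$ has mass at most $CL^3$.

Put $e=\Theta-\theta$. Integrating (5.1) for $R\cap Q_z$ with respect to $\nu$, we obtain

$$\Bigl|\sum_{T_i\in R}(\Theta(T_i)-Y_i)-m\int_Re\Bigr|\le CL^4\sqrt{m|R|+1}.\tag{5.2}$$

Fix a rectangle $R_0$ of width $a$ and height $b$. If $mab<1$, the conclusion follows from $|e|\le CL^3$. Otherwise divide the square into a grid with

$$N_1=\lceil\sqrt{mb/a}\,\rceil,\qquad N_2=\lceil\sqrt{ma/b}\,\rceil .$$

Both numbers are at most $m$, and each cell has area at most $1/m$. The sum of $|\Theta(T_i)-Y_i|$ over a closed cell is therefore at most $CL^4$. For each cell let $\bar e$ be $m$ times the integral of $e$ over it. For each node let $u$ be the minimum of $U$ over the closed cells touching it.

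The function $u$ is nonnegative and vanishes on the top and right edges. The coefficient $c_{\bar e}(x,y)$ is a positive multiple of

$$\int(1-|N_1z^1-x|)_+\,(1-|N_2z^2-y|)_+\,d(\nu-\nu_0)(z).$$

If $u(x,y)>0$, then $\nu$ has no mass on the adjacent cells, so this integral is nonpositive. Thus Lemma 2.1 applies to $(u,\bar e)$.

Regarding $U$ also as a function on nodes, write the disturbance as $(\bar e-DU)+D(U-u)$. By (5.2), $\|\bar e-DU\|_\square\le CL^4$. By Lemma 4.1 the odd extension of this term is of type $(CL^5,CL^5)$.

For the other term, let $z$ be the position of a node and let $(s,t)$ range over the adjacent cells. Then

$$U(s,t)=U(s,z^2)+U(z^1,t)-U(z)+O(L^4).$$

Hence, at this node,

$$U-u=\max_s\,[U(z)-U(s,z^2)]+\max_t\,[U(z)-U(z^1,t)]+O(L^4).$$

The first maximum changes by $O(L^4)$ under a vertical step of the node, and the second by $O(L^4)$ under a horizontal step. These bounds persist under even extension. The whole disturbance is therefore of type $(CL^5,CL^5)$.

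The cells contained in $R_0$ form a rectangle with at most $2\sqrt{mab}$ rows and as many columns. By Theorem 4.2 they contribute at most $CL^9\sqrt{mab}$ to $m|\int_{R_0}e|$. The rest of $R_0$ meets at most $C\sqrt{mab}$ cells, each of which contributes at most $CL^3$. Division by $m$ completes the proof. ∎

Values at points can be recovered from means over rectangles.

LEMMA 5.1. *Let $\Theta$ and $\theta$ be nondecreasing in each variable, with nonnegative mixed differences, on $Q=z+[-r,r]^2$, where $r\le1$. Suppose that $\theta$ has Lipschitz constant $\Lambda$ in each variable, and that its mixed difference over any rectangle in $Q$ is at most $\Lambda$ times the area. Let $s=r2^{-J}$ for an integer $J\ge1$. If the mean of $\Theta-\theta$ is at most $\gamma$ in absolute value on every rectangle in $Q$ of area at least $rs/2$, then*

$$|\Theta(z)-\theta(z)|\le CJ(\gamma+\Lambda s).$$

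*Proof.* For $g=\Theta$ or $\theta$, put $F(a,b)=\int_0^1\int_0^1g(z+(av,bw))\,dv\,dw$. Let $a_k=r2^{-k}$ and $b_k=s2^k$ for $0\le k\le J$, and let $a_{J+1}=0$. Define

$$\begin{aligned}S(g)=\sum_{k=0}^J\bigl[F(a_k,b_k)-F(a_{k+1},b_k)-F(a_k,0)+F(a_{k+1},0)\bigr]\\ +\,[F(r,0)-F(r,-s)]+[F(0,r)-F(-s,r)].\end{aligned}$$

Every bracket is nonnegative, and for $g=\theta$ each is at most $\Lambda s$. After cancellation, $S(g)$ equals $g(z)$ plus a signed sum of $2J+3$ means over rectangles of area at least $rs/2$. This proves the lower bound for $\Theta(z)-\theta(z)$.

For the upper bound, replace $b_k$ by $-b_k$. Replace the last two brackets by $F(r,0)-F(r,s)$ and $F(0,-r)-F(s,-r)$. All brackets are then nonpositive, and the same cancellation occurs. ∎

In the model of Theorem 5.2 put $\delta=m^{-1/2}\log^9m$. In the model of Theorem 5.1, let $\sigma$ be fixed, and let $\theta\in M^*$ be a function on the unit square observed at the $m=N^2$ points $(i/N,j/N)$. Extend $\Theta$ as a step function, and put $\delta=m^{-1/2}\log^{5/2}m$.

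COROLLARY 5.1. *In either model, let $z$ be interior to the square. As $m\to\infty$, with probability at least $1-m^{-1}$, the error $|\Theta(z)-\theta(z)|$ is*

(i) *$O(\delta)$ if $\theta$ is constant near $z$;*

(ii) *$O(\delta^{\beta/(1+\beta)})$ if $\theta$ satisfies a Hölder condition of order $\beta\in(0,1]$ near $z$;*

(iii) *$O(\delta^{2/3}\log m)$ if $\theta$ is twice continuously differentiable near $z$.*

*The implied constants depend only on $\sigma$ and on $\theta$ near $z$. The bounds are uniform on compact subsets of an open set on which the hypothesis holds.*

*Proof.* For random points, the mean of $\Theta-\theta$ over any $R$ is $O(\delta/\sqrt{|R|})$. On the grid this holds for unions of cells, with $\theta$ replaced by its step function. It extends to all rectangles by Jensen's inequality, since the integral of a step function over $R$ is an average of its integrals over grid rectangles of mean area $|R|$. Near $z$, the step function differs from $\theta$ by $0$, $O(N^{-\beta})$ and $O(N^{-1})$ in the three cases. These amounts are within the asserted bounds.

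By monotonicity, $\Theta(z)$ lies between the means of $\Theta$ over $z-[0,s]^2$ and $z+[0,s]^2$. Take $s$ fixed for (i), and $s=\delta^{1/(1+\beta)}$ for (ii). For (iii), apply Lemma 5.1 with $r$ fixed and $s$ of order $\delta^{2/3}$. ∎

**6. Limits of the results.** In this section all sides of the grid equal $N\ge16$. For two variables we use two observations.

First, let $w\ge0$ vanish on the boundary, and let $\Theta\in M^*$ satisfy $\Delta^2\Theta=0$ wherever $w>0$. By (2.1), $\Theta$ is the minimizer for $\alpha=\Theta-Dw$.

Second, let $\Delta^2e=0$ on a set $\Omega$ of interior nodes. Then there is a $\theta\in M^*$ such that $\Delta^2\theta=0$ on $\Omega$ and $\theta+e\in M^*$. It suffices to take $c_\theta$ zero on $\Omega$ and large elsewhere.

THEOREM 6.1. *For two variables there are $\alpha$ and $\theta\in M^*$ such that $\|\alpha-\theta\|_\infty\le5$ and $\|\Theta-\theta\|_\infty\ge\lfloor\log_2N\rfloor$.*

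*Proof.* Let $J=\lfloor\log_2N\rfloor$ and $\tau_k(x)=\min(x,2^k-x)_+$. Put

$$w(x,y)=\sum_{k=1}^{J-1}\tau_k(x)\tau_{J-k}(y),\qquad e(i,j)=\bigl(J-\lceil\log_2i\rceil-\lceil\log_2j\rceil\bigr)_+ .$$

On the four cells around a node with $w>0$, $e$ is a function of $i$ plus a function of $j$. Hence $\Delta^2e=0$ at such a node.

Each term of $w$ contributes $0$ or $\pm1$ to $Dw(i,j)$. The number of nonzero contributions is within $1$ of $e(i,j)$, and at most two are negative. Thus $|e-Dw|\le5$. Choose $\theta$ as above and put $\alpha=\theta+e-Dw$. Then $\Theta=\theta+e$, and $e(1,1)=J$. ∎

In the next two proofs $k=\lfloor\sqrt N\rfloor$ and $P(x)=x(k-x)_+$.

THEOREM 6.2. *For two variables there are data $\alpha$, $\alpha'$ with $\|\alpha-\alpha'\|_\infty\le2$ whose minimizers in $M^*$ differ by at least $\lfloor\sqrt N\rfloor-1$ at some cell.*

*Proof.* Let $h=\lfloor N/2\rfloor$. Put

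$$u(x,y)=\begin{cases}-P(x)\,y/h,&x\text{ even},\ y\le h,\\ P(x)\,(N-y)/(N-h-1),&x\text{ odd},\ y\ge h+1,\end{cases}$$

and $u=0$ elsewhere. In row $h+1$ we have $Du(i,h+1)=k+1-2i$ for $i\le k$. In the other rows $|Du|\le1$.

Let $e=Du$ in row $h+1$. For $0<x<k$, put $e(x,j)=1$ and $e(x+1,j)=-1$ if $x$ is odd and $j>h+1$, or if $x$ is even and $j\le h$. Put $e=0$ elsewhere. Then $\Delta^2e=0$ on $\Omega=\{u\ne0\}$.

Choose $\theta$ as above. The data

$$\alpha=\theta-D|u|,\qquad\alpha'=\theta+e-D(|u|+u)$$

have minimizers $\theta$ and $\theta+e$. Finally, $|\alpha'-\alpha|=|e-Du|\le2$, while $e(1,h+1)=k-1$. ∎

A formula built from maxima and minima of fixed weighted means cannot increase uniform distances. Theorem 6.2 therefore excludes any such representation for $M^*$. It also shows that (1.1) is not a consequence of a Lipschitz bound for the map $\alpha\mapsto\Theta$.

For $n\ge3$ variables, $M^*$ is defined as in [2], with nonnegative mixed differences in each pair of variables. The norm $\|\cdot\|_\square$ is defined by boxes.

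THEOREM 6.3. *For every $n\ge3$ there are $\theta\in M^*$ and $\alpha\ne\theta$ such that*

$$\|\Theta-\theta\|_\infty\ge cN^{1/2}\|\alpha-\theta\|_\infty,\qquad\|\Theta-\theta\|_\square\ge cN^{1/4}\|\alpha-\theta\|_\square .$$

*Proof.* Let $n=3$. Write a cell as $(i,z)$ with $z=(j,l)$, and put $\partial g(p,z)=g(p+1,z)-g(p,z)$. Let $z_0=(N,N)$. For $0<p<k$ let $S_p$ be $\{(j,N):j<N\}$ if $p$ is odd, and $\{(N,l):l<N\}$ if $p$ is even. Define $r$ by

$$\sum rg=\sum_{p=1}^{k-1}P(p)\Bigl[\partial g(p,z_0)-\frac1{N-1}\sum_{z\in S_p}\partial g(p,z)\Bigr].$$

This is nonnegative for $g\in M^*$, since $\partial g(p,\cdot)$ is then nondecreasing. Explicitly, $r(i,z_0)=2i-k-1$ for $i\le k$, and

$$r(p,z)=-r(p+1,z)=P(p)/(N-1),\qquad z\in S_p .$$

Elsewhere $r=0$.

Put $e(i,z_0)=r(i,z_0)$. Put $e(p,z)=-1$ and $e(p+1,z)=1$ for $z\in S_p$, and $e=0$ elsewhere. Then $\partial e(p,\cdot)=2$ on $S_p\cup\{z_0\}$.

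Let $v_p(j,l)=j+l$, except that $v_p=2N$ on $S_p$ when $0<p<k$. For large $\Lambda$, the function

$$\theta_0(i,j,l)=\Lambda jl+\sum_{p=1}^{i-1}v_p(j,l)$$

belongs to $M^*$. It satisfies strictly all the defining inequalities between adjacent cells, except those which require $\partial g(p,\cdot)$ to be nondecreasing along $S_p\cup\{z_0\}$. In those, both $\theta_0$ and $e$ give equality.

Let $\theta$ be a large multiple of $\theta_0$. Then $\theta+e\in M^*$ and $\sum r(\theta+e)=0$. Hence $\Theta=\theta+e$ is the minimizer for $\alpha=\theta+e-r$.

We have $\|e-r\|_\infty\le2$ and $\|e\|_\infty\ge k-1$, which proves the first inequality. For fixed $z$, the sum of $e-r$ over an interval of values of $i$ is at most $4$ in absolute value, and it vanishes except for at most $2N$ values of $z$. Hence $\|e-r\|_\square\le4\sqrt{2N}$. The box $\{1,\dots,\lfloor k/2\rfloor\}\times\{z_0\}$ shows that $\|e\|_\square\ge\lfloor k/2\rfloor^{3/2}$. This proves the second inequality.

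For $n>3$, take all the functions independent of the additional variables. The minimizing property and both ratios are unchanged. ∎

We do not know the least exponent of $L$ in Theorem 4.1, or the exact powers of $N$ in Theorem 6.3.
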